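# The Effect Scale Determines the Cost of Evaluating Heterogeneous Treatment Effect Estimators for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative error methods compare estimators of heterogeneous treatment effects (HTEs) by using a correct propensity score in place of a correct outcome model. They are built for differences of means, whereas effects on binary outcomes are often reported as risk, odds or hazard ratios. In this article, we study evaluation without an outcome model on every smooth monotone effect scale. There are $K$ candidates, $n$ test units and a covariate with $d\ge\log_2K$ values, and all risks and propensity scores are bounded away from 0 and 1. The goal is a mean squared error within a sufficiently large constant factor of the best candidate's, plus a remainder.

With a known propensity score, the minimax remainder is of order $\log K/n$ on collapsible scales and $d/\{n\log(2+d/\log K)\}$ on all others (all rates are capped at one). The second rate is attainable without the propensity score, so randomization does not improve it. If the covariate distribution is also known, the remainder is of order $(\log K)^{1/k}d^{1-1/k}/n$ whenever the *degree* $k$ of the scale, which we define, is finite. The risk ratio has degree one and the odds ratio has degree two. A finite degree forces the level curves of the scale to be algebraic. The probit and complementary log-log scales have infinite degree, and two candidates then already cost $d^{1-o(1)}/n$. For finite degree, we also obtain the minimax rate for any number of additional unlabeled covariates.

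## 1 Introduction

Estimates of HTEs guide decisions about whom to treat, and an analyst usually has many competing estimators. Choosing among them is difficult because no test unit reveals its own effect (Curth & van der Schaar, 2023). Gao (2025) proposed to estimate the relative error, the difference between two mean squared errors.

Our starting point is Guo et al. (2025), who argued that evaluation should not depend on outcome regressions extrapolated from one arm to the other. They obtained $\sqrt n$ inference for the relative error with a correct propensity model and a misspecified outcome model. Wang & Shah (2020) and Gu (2026) give related guarantees for average effects. With a known propensity score, Lan & Syrgkanis (2024) match the best of $K$ candidates up to $O(\log K/n)$, which is the optimal rate in ordinary regression (Tsybakov, 2003).

These guarantees concern differences of means. Orthogonal learners are available for conditional odds and risk ratios (Ge & Díaz, 2026), but they use estimated outcome regressions. It is also understood that a correct propensity score is not enough for robust estimation of a conditional odds ratio (Tchetgen Tchetgen et al., 2010). To our knowledge, the optimal cost of evaluation on such scales has not been determined. To quantify it while leaving the outcome regressions unrestricted, we follow Zeng et al. (2024) and let the covariate take $d$ values. Table 1 summarizes the results.

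**Table 1.** Order of the minimax remainder, capped at one, for a known propensity score and a sufficiently large leading constant. Here $m=\log_2K\le d$.

| Effect scale | Degree | Covariate law unknown | Covariate law known |
|---|---|---|---|
| Collapsible (risk difference, log risk ratio) | $1$ | $m/n$ | $m/n$ |
| Log odds ratio | $2$ | $\dfrac{d}{n\log(2+d/m)}$ | $\sqrt{md}/n$ |
| Any scale of finite degree $k\ge2$ | $k$ | $\dfrac{d}{n\log(2+d/m)}$ | $m^{1/k}d^{1-1/k}/n$ |
| Probit, complementary log-log | $\infty$ | $\dfrac{d}{n\log(2+d/m)}$ | at most $d/n$; at least $(d/n)(m/d)^\gamma$ for each fixed $\gamma>0$ |

Several ingredients come from other problems.

- Discordant pairs eliminate baseline risk from the odds ratio (Mantel & Haenszel, 1959). Related identities are used for panel data (Chamberlain, 2010; Bonhomme, 2012).
- Casalaina-Martin et al. (2017) connect losses based on several observations with algebraic level sets.
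- The exponent $1-1/k$ also appears in estimating Rényi entropy of integer order (Acharya et al., 2017).
- Logarithmic gains from bias reduction, and lower bounds by moment matching, go back to Lepski et al. (1999), Valiant & Valiant (2011) and Wu & Yang (2016).

The main contributions are as follows.

- We define the degree of an effect scale and relate it to collapsibility and to the algebraic degree of the level curves.
- For every scale of finite degree, we construct a selector and prove a matching lower bound, jointly in $n$, $d$, $K$ and the number of unlabeled covariates.
- We show that, without unlabeled covariates, a known propensity score does not improve the minimax rate on any non-collapsible scale.

## 2 Preliminaries

### 2.1 Problem Setting

Let $X\in\{1,\dots,d\}$ have distribution $p$, and call its values strata. Let $A$ be a binary treatment, $Y(0)$ and $Y(1)$ binary potential outcomes, and $Y=Y(A)$. Write $e(x)=\mathbb P(A=1\mid X=x)$, $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\mu=(\mu_0,\mu_1)$.

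**Assumption 1** (Ignorability and boundedness). (i) $(Y(0),Y(1))\perp A\mid X$. (ii) For a known $\kappa\in(0,1/2)$, the functions $e,\mu_0,\mu_1$ take values in $[\kappa,1-\kappa]$.

Nothing else is assumed about $\mu$. Put $Q=[\kappa,1-\kappa]^2$. The HTE on the scale $g$ is
$$\tau(x)=g(\mu_0(x),\mu_1(x)).$$

**Assumption 2** (Effect scale). The function $g(z_0,z_1)$ is continuously differentiable near $Q$, and $\partial g/\partial z_0<0<\partial g/\partial z_1$ on $Q$.

Both assumptions are in force throughout. Let $I=g(Q)$ and $\Gamma_t=\{z\in Q:g(z)=t\}$. The scale is *collapsible* if pooling strata with a common effect preserves that effect, that is, if every level curve $\Gamma_t$ is convex (Greenland et al., 1999; Kenah, 2025).

The candidates $\hat\tau_1,\dots,\hat\tau_K$ are fixed functions with values in $I$, obtained from separate training data. We assume $d\ge2$ and $1\le m=\log_2K\le d$. The test data are $n$ independent copies of $(X,A,Y)$ and $N-n$ further independent copies of $X$ alone. The usual case is $N=n$. We write $N=\infty$ when $p$ is known.

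### 2.2 Evaluation Metrics: Relative Error and Minimax Remainder

Let $\|\cdot\|$ be the $L_2(p)$ norm. The absolute and relative errors are
$$\phi(\hat\tau)=\|\hat\tau-\tau\|^2,\qquad\delta(\hat\tau_j,\hat\tau_l)=\phi(\hat\tau_j)-\phi(\hat\tau_l).$$
For a leading constant $C\ge1$, define the minimax remainder
$$\mathcal R_C=\inf_{\tilde\tau}\ \sup_{\hat\tau_1,\dots,\hat\tau_K,\;p,\;e,\;\mu}\Big\{\mathbb E\,\phi(\tilde\tau)-C\min_j\phi(\hat\tau_j)\Big\}.$$
The infimum is over all procedures, possibly randomized, that receive the data, the candidates and the true propensity score. A procedure may output any function, so our lower bounds also cover averaging, stacking and retraining. Our upper bounds are attained by selecting one candidate.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $g$, $\kappa$ and, where they appear, $C$ and $k$.

## 3 Motivation

Suppose that two candidates take the values $a$ and $b$ in a stratum with risks $z$. The relative error in that stratum is
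$$(a-g(z))^2-(b-g(z))^2.\tag{1}$$
For the risk difference, (1) is affine in $z$. One inverse-probability-weighted observation estimates it without bias, which is why an outcome model is unnecessary. Other scales can behave differently.

**Example 1** (Odds ratio). In one population, each stratum has risks $(0.1,0.5)$ or $(0.5,0.9)$ according to a fair coin, so every odds ratio is $9$. In another, every stratum has risks $(0.3,0.7)$ and odds ratio $49/9$. A single randomized unit has the same distribution in both. However, the polynomial $z_1(1-z_0)-7z_0(1-z_1)$ equals $0.1$ throughout the first population and $-0.14$ throughout the second. Two units from one stratum estimate it without bias.

**Motivation.** The example suggests two obstacles. First, only strata observed several times are informative, and the required multiplicity depends on $g$. Second, such strata overrepresent common covariate values, and correcting this requires information about $p$. We show that, for scales of finite degree, these two obstacles account for the minimax rate.

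## 4 Proposed Method

### 4.1 Basic Idea

A stratum with $k$ units gives an unbiased estimator of any polynomial of degree $k$ in its risks. We therefore look for a polynomial that reproduces (1) up to constant factors.

**Condition 1** (Comparison polynomials of degree $k$). There is $B\ge1$ such that, for all $a,b\in I$, some polynomial $V_{a,b}$ of total degree at most $k$ satisfies
$$(a-g)^2-B(b-g)^2\ \le\ V_{a,b}\ \le\ B(a-g)^2-(b-g)^2\quad\text{on }Q.\tag{2}$$

The *degree* $\deg g$ is the least $k\ge1$ for which Condition 1 holds, and is $\infty$ if there is none. By the symmetry of (2), we may and do take $V_{b,a}=-V_{a,b}$ and $V_{a,a}=0$.

**Proposition 1.**

(i) *Suppose that for every $t\in I$ some polynomial $P_t$ of degree at most $k$ equals $w_t\cdot(g-t)$ on $Q$, where $w_t$ takes values in a fixed compact subinterval of $(0,\infty)$. Then $\deg g\le k$.*

(ii) *$\deg g=1$ if and only if $g$ is collapsible.*

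(iii) *If $\deg g\le k$, every $\Gamma_t$ lies in the zero set of a nonzero polynomial of degree at most $k$.*

(iv) *Let $g(z)=\psi(z_1)-\psi(z_0)$, where $\psi$ is analytic on $(0,1)$ and $\psi'>0$. If $\deg g<\infty$, then $P(y,1/\psi'(y))=0$ on $(0,1)$ for some nonzero polynomial $P$.*

**Example 2** (Degrees of some scales).

- The risk difference and log risk ratio are collapsible, so they have degree 1.
- The log odds ratio is not collapsible. Part (i) applies with
$$P_t=z_1(1-z_0)-\exp(t)\,z_0(1-z_1)=z_0(1-z_1)\{\exp(g)-\exp(t)\},$$
so its degree is 2.
- The risk difference over $k$ independent exposures, $g=(1-z_0)^k-(1-z_1)^k$, has degree $k$. Part (i) gives the upper bound. For small $t\ne0$, the polynomial $g-t$ is irreducible and $\Gamma_t$ is infinite, so (iii) and Bézout's theorem give the lower bound.
- For the probit link, $1/\psi'(y)\sim y\sqrt{2\log(1/y)}$ as $y\to0$. The functions $y^i\psi'(y)^{-j}$ then have distinct orders of magnitude and are linearly independent. By (iv), the degree is infinite.
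- The complementary log-log link gives the log hazard ratio under proportional hazards. Here $1/\psi'(1-y)=y\log(1/y)$, and the degree is infinite for the same reason.

### 4.2 Estimating Functions of Cell Probabilities

Suppose we observe $v$ independent Poisson counts $n_c$ with means $\lambda_c$, and wish to estimate $F(\lambda_1,\dots,\lambda_v)$. Here $F$ is continuous with at most linear growth. We convert the counts into Gaussian observations and apply a deconvolution kernel (Stefanski & Carroll, 1990).

Fix a radial Schwartz probability density $\chi$ on $\mathbb R^{2v}$ whose characteristic function $\hat\chi$ is supported in the unit ball. One is obtained by squaring and normalizing the Fourier transform of a smooth radial bump. For $J\ge1$, let $\Psi_J$ be the function with Fourier transform
$$\hat\Psi_J(\xi)=\hat\chi(\xi/\sqrt J)\exp(|\xi|^2/4).$$
For $y\in(\mathbb R^2)^v$, put $f(y)=F(|y_1|^2,\dots,|y_v|^2)$. The convolution $f*\Psi_J$ also depends only on the $|y_c|^2$. Draw $G_c\sim\mathrm{Gamma}(n_c+1,1)$ independently and define
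$$\hat F=(f*\Psi_J)(y)\quad\text{at any }y\text{ with }|y_c|^2=G_c\text{ for all }c.\tag{3}$$
A larger $J$ reduces the bias and increases the variance. Lemma A.2 quantifies both.

### 4.3 Constructing the Selector

Let $k=\deg g<\infty$. Let $\check e$ be a fixed working propensity score with values in $[\kappa,1-\kappa]$, and set
$$R=\min\{N/n,\ (d/m)^{1/k}\},\qquad q=\frac{d}{mR^k}\ge1,\qquad J=1+\tfrac18\log q.$$

**First**, draw $M\sim\mathrm{Poi}(n/8)$ and $M'\sim\mathrm{Poi}(Rn/8)$ independently. If $M>n/2$ or $M'>N/2$, output $\hat\tau_1$. Otherwise, let $n_x$ count stratum $x$ among the first $M$ units, and let $n'_x$ count it among the next $M'$ covariates. When $p$ is known, these covariates can be simulated.

**Second**, for each of the first $M$ units form
$$Z_i=\Big(\frac{(1-A_i)Y_i}{1-\check e(X_i)},\ \frac{A_iY_i}{\check e(X_i)}\Big).$$
For a pair $(j,l)$, write $V_x=V_{\hat\tau_j(x),\hat\tau_l(x)}$. Let $\tilde V_x$ be its polarization: the symmetric function of $k$ points, affine in each, with $\tilde V_x(z,\dots,z)=V_x(z)$. Let $U_x$ be the average of $\tilde V_x(Z_{i_1},\dots,Z_{i_k})$ over $k$-tuples of distinct units in stratum $x$, with $U_x=0$ if $n_x<k$.

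**Third**, reweight the rare strata. If $k=1$, put $w_x=0$. If $k\ge2$, put $w_x=R^{k-1}\hat F$, where $\hat F$ is (3) computed from $n'_x$ with $v=1$ and $F(\lambda)=(\lambda+1/J)^{1-k}$. Finally, let
$$S_{jl}=\sum_x(n_x+w_x)U_x,\qquad\hat j\in\arg\min_j\max_lS_{jl}.\tag{4}$$
The last step is a standard way to select from pairwise comparisons; see Goldenshluger (2009).

### 4.4 Theoretical Analysis

Define $r_1=m/n$ and, for $k\ge2$,
$$r_k=\frac{m^{1/k}d^{1-1/k}}{n}+\frac{d}{N\log\{2+(d/m)(n/N)^k\}},\tag{5}$$
where the second term is zero if $N=\infty$.

**Theorem 2.** *If $k=\deg g<\infty$, there is $C_0=C_0(g,\kappa)\ge1$ such that the selector (4) satisfies*
$$\mathbb E\,\phi(\hat\tau_{\hat j})\le C_0\Big\{\min_j\phi(\hat\tau_j)+r_k+\|\check e-e\|^2\Big\}.$$

Theorem 2 involves no outcome model. A propensity score fitted on independent data with mean squared error $O(1/n)$ gives the same rate as the true one. The next result shows that the rate cannot be improved.

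**Theorem 3.** *For every $C\ge1$ and every integer $k$ with $1\le k\le\deg g$, we have $\mathcal R_C\gtrsim1\wedge r_k$, even if $e\equiv1/2$. Consequently, if $k=\deg g<\infty$ and $C\ge C_0$, then*
$$\mathcal R_C\asymp1\wedge r_k.$$

The two terms of (5) correspond to the two obstacles of Section 3. The first interpolates between the usual selection rate $m/n$ and the rate $d/n$ for estimating every stratum separately. The second is of no larger order than the first exactly when $N\gtrsim n(d/m)^{1/k}$.

If $\deg g=\infty$, the lower bound holds for every $k$. Comparing two candidates then costs at least $1\wedge d^{1-o(1)}/n$, even in a randomized trial with known $p$.

## 5 Evaluation on Arbitrary Scales

We now give a procedure that needs neither a finite degree nor a propensity score. Keep the first Poisson sample of Section 4.3, and output $\hat\tau_1$ if $M>n/2$. In stratum $x$, the four counts of $(A,Y)$ are independent Poisson variables with means $\lambda_{ay}$, and
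$$\frac n8\,p(x)\tau(x)=F(\lambda_{00},\lambda_{01},\lambda_{10},\lambda_{11}):=\Big(\sum_{a,y}\lambda_{ay}\Big)\,g\Big(\frac{\lambda_{01}}{\lambda_{00}+\lambda_{01}},\frac{\lambda_{11}}{\lambda_{10}+\lambda_{11}}\Big).$$
On the cone of means allowed by Assumption 1, $F$ is the homogeneous extension of a bounded Lipschitz function of the cell proportions. It is therefore Lipschitz, and we fix a Lipschitz extension to $[0,\infty)^4$.

Let $\hat F_x$ be (3) with $v=4$ and $J=1+\frac18\log(d/m)$. Define
$$\check\delta_{jl}=\frac8n\sum_x\{\hat\tau_j(x)-\hat\tau_l(x)\}\big[n_x\{\hat\tau_j(x)+\hat\tau_l(x)\}-2\hat F_x\big],\qquad r_*=\frac{d}{n\log(2+d/m)}.$$

**Theorem 4.** *For every $t>0$, with probability at least $1-\exp(-t)-\exp(-n/4)$, all pairs satisfy*
$$|\check\delta_{jl}-\delta(\hat\tau_j,\hat\tau_l)|\lesssim\|\hat\tau_j-\hat\tau_l\|\sqrt{(1+t)r_*}+(1+t)r_*.\tag{6}$$
*For every $C>1$, the selector $\hat j\in\arg\min_j\max_l\check\delta_{jl}$ satisfies*
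$$\mathbb E\,\phi(\hat\tau_{\hat j})-C\min_j\phi(\hat\tau_j)\lesssim r_*.$$
*If $g$ is not collapsible and $N=n$, then $\mathcal R_C\asymp1\wedge r_*$ for every $C>1$.*

The lower bound holds in a randomized trial, while the upper bound allows any unknown propensity score satisfying Assumption 1. Thus, with ordinary test data on a non-collapsible scale, the propensity score cannot take the place of the outcome model.

The degree also governs continuous covariates, where it is the number of matched units needed.

**Proposition 5.** *Let $X$ be uniform on $[0,1]$, let $e$ be known, and let $K\ge2$. Suppose the test data are $n$ independent groups, each of $s$ units that share a value of $X$ and are conditionally i.i.d. given it.*

(i) *If $s\ge\deg g$, some selector satisfies $\mathbb E\,\phi(\hat\tau_{\hat j})\lesssim\min_j\phi(\hat\tau_j)+\sqrt{m/n}$.*

(ii) *If $s<\deg g$, then for each $C\ge1$ the minimax remainder exceeds a positive constant that does not depend on $n$.*

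In this setting, single units suffice exactly for collapsible scales, and pairs suffice for the odds ratio. No fixed group size suffices for the probit or complementary log-log scale.

## 6 Conclusion

For binary outcomes with unrestricted risks, collapsibility decides whether the cost of evaluation can be independent of the number of strata. On other scales, the degree decides how much unlabeled covariates can reduce that cost.

The results have three limitations. The constant $C_0$ is not optimized and depends on $\kappa$. For infinite degree and $N>n$, our bounds can differ by a factor $(d/m)^{o(1)}$. Finally, the procedures are designed to establish rates, and we have not studied them empirically.

## References

Acharya, J., Orlitsky, A., Suresh, A. T., & Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80.

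Casalaina-Martin, S., Frongillo, R., Morgan, T., & Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica*, 78.

Curth, A., & van der Schaar, M. (2023). In search of insights, not magic bullets. *ICML*.

Gao, Z. (2025). Trustworthy assessment of heterogeneous treatment effect estimator via analysis of relative error. *AISTATS*.

Ge, J., & Díaz, I. (2026). Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Annals of Statistics*, 37.

Greenland, S., Robins, J. M., & Pearl, J. (1999). Confounding and collapsibility in causal inference. *Statistical Science*, 14.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Guo, J., Li, H., Tian, Y., & Wu, P. (2025). A relative error-based evaluation framework of heterogeneous treatment effect estimators. arXiv:2510.16419.

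Kenah, E. (2025). Rothman diagrams: The geometry of association measure modification and collapsibility. arXiv preprint.

Lan, H., & Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Mantel, N., & Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*, 22.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206.

Stefanski, L. A., & Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21.

Tchetgen Tchetgen, E. J., Robins, J. M., & Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97.

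Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

Valiant, G., & Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wang, Y., & Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y., & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A: Notation and Auxiliary Lemmas

Write $\phi_j=\phi(\hat\tau_j)$ and $\phi_*=\min_j\phi_j$. Say that $W$ *has parameters* $(\sigma^2,\beta)$ if
$$\log\mathbb E\exp\{s(W-\mathbb EW)\}\le s^2\sigma^2\quad\text{for }|s|\le1/\beta.$$
A sum of independent variables has parameters $(\sum\sigma^2,\max\beta)$. By Chernoff's bound, with probability at least $1-2\exp(-u)$,
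$$|W-\mathbb EW|\le2\sqrt{\sigma^2u}+\beta u.\tag{A.1}$$
We use three standard cases, each up to constant factors:

- A variable bounded by $\beta$ with second moment at most $\sigma^2$ has parameters $(\sigma^2,\beta)$.
- A compound Poisson sum with rate $\lambda$ and jumps bounded by $\beta$ has parameters $(\lambda\beta^2,\beta)$.
- A variable with exponential tails on a constant scale has parameters $(1,1)$.

**Lemma A.1.** *Suppose $S_{jl}=-S_{lj}$ and $S_{jl}\ge\alpha\phi_j-\beta\phi_l-\Delta$ for all $j,l$, where $\alpha>0$. Then any $\hat j\in\arg\min_j\max_lS_{jl}$ satisfies $\alpha\phi_{\hat j}\le(2\beta-\alpha)\phi_*+2\Delta$.*

*Proof.* Let $j^*$ attain $\phi_*$. For all $l$, we have $S_{j^*l}=-S_{lj^*}\le(\beta-\alpha)\phi_*+\Delta$. Hence
$$\alpha\phi_{\hat j}-\beta\phi_*-\Delta\le S_{\hat jj^*}\le\max_lS_{j^*l}\le(\beta-\alpha)\phi_*+\Delta.\qquad\square$$

**Lemma A.2.** *Let $\hat F$ be given by (3), and let $\lambda=\sum_c\lambda_c$.*

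(a) *If $v=1$ and $F(\lambda)=(\lambda+1/J)^{1-k}$ with $k\ge2$, then*
$$\mathbb E\hat F\asymp F(\lambda),\qquad|\hat F|\lesssim\exp(2J),\qquad\mathbb E\hat F^2\lesssim\exp(4J)(1+\lambda)^{2-2k}.$$

(b) *If $v=4$ and $F$ has Lipschitz constant $O(1)$, then $|\mathbb E\hat F-F|\lesssim\sqrt{\lambda/J}+1/J$. Up to constants, $\hat F$ has parameters $(\exp(2J)(1+\lambda),\exp(J))$.*

*Proof.* Let $\zeta\sim\mathcal N(0,\frac12I_{2v})$, and choose $y^\circ$ with $|y^\circ_c|^2=\lambda_c$. By the Poisson mixture representation of the noncentral chi-square law, $(G_c)_c$ is distributed as $(|y_c^\circ+\zeta_c|^2)_c$. Thus $\hat F$ is distributed as $(f*\Psi_J)(y^\circ+\zeta)$. Since $\zeta$ has characteristic function $\exp(-|\xi|^2/4)$,
$$\mathbb E\hat F=\int f(y^\circ+y/\sqrt J)\chi(y)\,dy.\tag{A.2}$$
Each derivative of $\hat\Psi_J$ of fixed order is supported in the ball of radius $\sqrt J$, and is bounded by $\exp(J/4)$ times a polynomial in $J$. Fourier inversion therefore gives, for fixed $k$,
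$$\int(1+|y|^2)^k|\Psi_J(y)|\,dy\lesssim\exp(J).\tag{A.3}$$

(a) Here $f(y)=J^{k-1}(1+J|y|^2)^{1-k}$. We use the elementary inequality
$$1+|y+y'|^2\le2(1+|y|^2)(1+|y'|^2).\tag{A.4}$$
It shows that $f(y+y')/f(y)$ and its reciprocal are at most $\{2(1+J|y'|^2)\}^{k-1}$. With (A.2), this gives the first claim. With (A.3), it gives
$$|(f*\Psi_J)(y)|\lesssim J^{k-1}\exp(J)f(y)\lesssim\exp(2J)(1+|y|^2)^{1-k}.$$
This proves the second claim. The third follows by setting $y=y^\circ+\zeta$ and using (A.4) again.

(b) Now $|f(y+y')-f(y)|\lesssim|y'|(|y|+|y'|)$, so (A.2) gives the bias bound. By (A.3),
$$|\nabla(f*\Psi_J)(y)|\lesssim\exp(J)(1+|y|).$$
For a standard Gaussian vector $\gamma$ and a smooth $H$ with $H(\gamma)$ integrable, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb E\exp\{s(H(\gamma)-\mathbb EH(\gamma))\}\le\mathbb E\exp\{\pi^2s^2|\nabla H(\gamma)|^2/8\}.$$
In our case the right side is at most $\mathbb E\exp\{cs^2\exp(2J)(1+\lambda+|\zeta|^2)\}$ for a constant $c$. The chi-square moment generating function gives the stated parameters. $\square$

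## Appendix B: Proof of Proposition 1

The minimum and maximum of $g$ are attained at the corners $(1-\kappa,\kappa)$ and $(\kappa,1-\kappa)$. Let $z^t$ be the point of $\Gamma_t$ on the segment joining them. Assumption 2 gives $|z^a-z^b|\lesssim|a-b|$. With $h=|a-b|$, (2) implies
$$-Bh^2\le V_{a,b}\le-h^2\ \text{ on }\Gamma_a,\qquad V_{a,b}\ge h^2\ \text{ on }\Gamma_b.\tag{B.1}$$

(i) Rescale so that $1\le w_t\le B$. For $t=(a+b)/2$, the polynomial $2(b-a)P_t$ equals $w_t\{(a-g)^2-(b-g)^2\}$ and satisfies (2).

(ii) If $g$ is not collapsible, some convex combination of points of some $\Gamma_a$ lies on $\Gamma_b$ with $b\ne a$. No affine function can then satisfy (B.1).

Conversely, let $g$ be collapsible. Since $g$ is constant along segments in $\Gamma_t$, the affine function $P_t(z)=\nabla g(z^t)\cdot(z-z^t)$ vanishes on $\Gamma_t$. If $g(z)>t$, the segment from $z$ to $(1-\kappa,\kappa)$ meets $\Gamma_t$ at some $z'$. The vector $z-z'$ has nonpositive first coordinate and nonnegative second coordinate. By Assumption 2, both $g(z)-t$ and $P_t(z)=\nabla g(z^t)\cdot(z-z')$ are positive and of order $|z-z'|$. The case $g(z)<t$ is symmetric, so (i) applies with $k=1$.

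(iii) Fix $a=t$ and let $b\to t$ in $I\setminus\{t\}$. By (B.1), $V_{a,b}$ changes by at least $2h^2$ between $z^a$ and $z^b$. Its coefficient vector therefore has norm $\gtrsim h$. After division by this norm, the polynomial is $O(h)$ on $\Gamma_t$. Any subsequential limit is nonzero and vanishes on $\Gamma_t$.

(iv) For small $t>0$, the curve $\Gamma_t$ contains $(y,\psi^{-1}(\psi(y)+t))$ for all $y\in[\kappa,1/2]$. By (iii) and a linear change of variables, some polynomial of degree at most $\deg g$ with unit coefficient norm vanishes at all the points
$$\big(y,\ \{\psi^{-1}(\psi(y)+t)-y\}/t\big).$$
A subsequential limit as $t\to0$ is a nonzero $P$ with $P(y,1/\psi'(y))=0$ on $[\kappa,1/2]$. Analyticity extends the identity to $(0,1)$. $\square$

## Appendix C: Proof of Theorem 2

The event that $M>n/2$ or $M'>N/2$ has probability at most $2\exp(-n/4)\lesssim r_k$, and $\phi$ is bounded. We may therefore argue as if both Poisson samples were always available. The strata are then independent. With $\lambda_x=np(x)/8$, the counts $n_x\sim\mathrm{Poi}(\lambda_x)$ and $n_x'\sim\mathrm{Poi}(R\lambda_x)$ are also independent.

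Fix $(j,l)$ and write
$$\eta_x=|\check e(x)-e(x)|,\qquad\rho_x=\{\hat\tau_j(x)-\tau(x)\}^2+\{\hat\tau_l(x)-\tau(x)\}^2.$$
Put $\lambda_0=1/(RJ)$ if $k\ge2$, and $\lambda_0=0$ if $k=1$.

**Step 1: local bounds.** By (2), $|V_{a,b}|\le B\{(a-g)^2+(b-g)^2\}$ on $Q$. In particular, the coefficients of $V_x$ are uniformly bounded.

If $\rho_x=0$, then $V_x=0$. Otherwise let $s=1\wedge\sqrt{\rho_x}$. Since $g$ is Lipschitz and $Q$ is convex, the polynomial $z\mapsto V_x(\mu(x)+s\{z-\mu(x)\})$ is $O(\rho_x)$ on $Q$. By equivalence of norms, so is its gradient. Hence $|\nabla V_x(\mu(x))|\lesssim\sqrt{\rho_x}$.

Let $\bar\mu_x=\mathbb E[Z\mid X=x]$. Then $|\bar\mu_x-\mu(x)|\lesssim\eta_x$, and Taylor's theorem gives
$$|V_x(\bar\mu_x)-V_x(\mu(x))|\lesssim\sqrt{\rho_x}\,\eta_x+\eta_x^2,\qquad|V_x(\bar\mu_x)|+|\nabla V_x(\bar\mu_x)|\lesssim\sqrt{\rho_x}+\eta_x.\tag{C.1}$$

**Step 2: the mean.** We have $\mathbb ES_{jl}=\sum_x\omega_xV_x(\bar\mu_x)$, where
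$$\omega_x=\lambda_x\mathbb P(n_x\ge k-1)+\mathbb Ew_x\cdot\mathbb P(n_x\ge k).$$
For $k=1$, $\omega_x=\lambda_x$. For $k\ge2$, Lemma A.2(a) gives
$$\omega_x\asymp\lambda_x(1\wedge\lambda_x)^{k-1}+(\lambda_x+\lambda_0)^{1-k}(1\wedge\lambda_x)^k.$$
In both cases $0\le\omega_x\lesssim\lambda_x$, and $\omega_x\gtrsim\lambda_x$ whenever $\lambda_x\ge\lambda_0$. The sum of $\lambda_x$ over the other strata is at most $d\lambda_0$. The left side of (2), together with (C.1) and Young's inequality, yields constants $c_1,c_2>0$ such that
$$\mathbb ES_{jl}\ge c_1n\phi_j-c_2\{n\phi_l+d\lambda_0+n\|\check e-e\|^2\}.\tag{C.2}$$

**Step 3: deviations.** Let $t>0$ and $u=t+\log(6K^2)\lesssim m(1+t)$. Write $S_{jl}=\sum_x(L_x+D_x+w_xU_x)$, where
$$L_x=\sum_{i\le M:\,X_i=x}\{V_x(\bar\mu_x)+\nabla V_x(\bar\mu_x)\cdot(Z_i-\bar\mu_x)\},\qquad D_x=n_xU_x-L_x.$$
We apply (A.1) to each of the three sums.

The variable $L_x$ is compound Poisson. By (C.1), the deviation of $\sum_xL_x$ is at most a constant times
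$$\sqrt{n(\phi_j+\phi_l+\|\check e-e\|^2)u}+u.\tag{C.3}$$
If $k=1$, the other two sums vanish. Suppose now that $k\ge2$.

For $n_x\ge1$, let $\bar Z_x$ be the stratum mean. Averaging $\tilde V_x$ over all tuples, including those with repetitions, gives $V_x(\bar Z_x)$. Hence $|U_x-V_x(\bar Z_x)|\lesssim1/n_x$, which also holds trivially if $n_x<k$. Taylor's theorem gives
$$|D_x|\lesssim1+n_x|\bar Z_x-\bar\mu_x|^2,$$
and $D_x=0$ if $n_x=0$. By Hoeffding's inequality conditional on $n_x$, the variable $D_x$ has exponential tails on a constant scale. The deviation of $\sum_xD_x$ is thus $\lesssim\sqrt{du}+u$.

Finally, $\exp(2J)\asymp q^{1/4}$, and $U_x$ is bounded and independent of $w_x$. Lemma A.2(a) gives $|w_xU_x|\lesssim q^{1/4}R^{k-1}$ and, since $k\le2k-2$,
$$\mathbb E(w_xU_x)^2\lesssim q^{1/2}R^{2k-2}(1+R\lambda_x)^{2-2k}\lambda_x^k\le q^{1/2}R^{k-2}.$$
Using $R\ge1$ and $m=d/(qR^k)$, the last two sums together have deviation at most a constant times
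$$q^{1/4}\big(\sqrt{R^{k-2}du}+R^{k-1}u\big)\lesssim(1+t)\frac dRq^{-1/4}\lesssim(1+t)d\lambda_0.\tag{C.4}$$

**Step 4: selection.** By the definitions of $R$ and $J$, we have $m+d\lambda_0\lesssim nr_k$. Combine (C.2)–(C.4), Young's inequality and a union bound. With probability at least $1-\exp(-t)$, all pairs satisfy
$$S_{jl}/n\ge\tfrac12c_1\phi_j-c_3\{\phi_l+(1+t)r_k+\|\check e-e\|^2\}$$
for a constant $c_3$. Since $S$ is antisymmetric, Lemma A.1 applies. Integrating the resulting tail bound proves the theorem. $\square$

## Appendix D: Proof of Theorem 3

**Lemma D.1.** *Let $1\le k\le\deg g$ be an integer and $\epsilon>0$. There are $a\ne b$ in $I$ and probability measures $\nu_a,\nu_b$ on $Q$ that have equal moments of total degree at most $k-1$ and satisfy*
$$\int(g-t)^2d\nu_t\le\epsilon(a-b)^2,\qquad t\in\{a,b\}.$$

*Proof.* For $k=1$, use two point masses. For $k\ge2$, take $B=2+4/\epsilon$. There are $a\ne b$ such that no polynomial of degree at most $k-1$ lies between the two sides $f_-$ and $f_+$ of (2).

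The affine space of pairs $(V-f_-,f_+-V)$ therefore misses the open cone of pairs of strictly positive continuous functions on $Q$. By the Hahn–Banach theorem, there are nonnegative measures $\nu_b,\nu_a$, not both zero, with
$$\int(V-f_-)\,d\nu_b+\int(f_+-V)\,d\nu_a\le0$$
for all $V$ of degree at most $k-1$. Since $V$ ranges over a linear space, the moments agree. In particular the total masses agree, and we normalize them to one.

Let $T=\int(g-a)^2d\nu_a+\int(g-b)^2d\nu_b$. Taking $V=0$ gives
$$BT\le\int(g-b)^2d\nu_a+\int(g-a)^2d\nu_b\le4(a-b)^2+2T.$$
Thus $T\le\epsilon(a-b)^2$. $\square$

Take $e\equiv1/2$. The probability of any sequence of $j$ pairs $(A,Y)$ in one stratum is a polynomial of degree at most $j$ in its risks. Hence **fewer than $k$ units from one stratum have the same law under $\nu_a$ and $\nu_b$.**

In this appendix, put $R=N/n$ and
$$L=\min\{\lfloor m\rfloor,d-1\},\qquad D=\lfloor(d-1)/L\rfloor,\qquad\epsilon=\frac1{640C}.$$
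Then $LD\ge d/4$ and $D\le2d/m$.

For finite $N$ and a prior $\Pi$ on pairs $(\lambda,z)$, let $P_\Pi$ be the law of the following data. Draw $(\lambda,z)\sim\Pi$. Observe a $\mathrm{Poi}(\lambda)$ number of units with risks $z$, and a conditionally independent $\mathrm{Poi}(R\lambda)$ count.

**Lemma D.2.** *Let $N<\infty$, let $a,b\in I$ with $h=|a-b|>0$, and let $0<\lambda_*\le n/d$. Suppose that priors $\Pi_a,\Pi_b$ on $[\lambda_*,\infty)\times Q$ satisfy, for $t\in\{a,b\}$,*
$$\mathbb E_{\Pi_t}\lambda\le2\lambda_*,\qquad\mathbb E_{\Pi_t}[\lambda(g(z)-t)^2]\le\epsilon\lambda_*h^2,\qquad\mathrm{TV}(P_{\Pi_a},P_{\Pi_b})\le\frac1{10D}.\tag{D.1}$$
*Then $\mathcal R_C\ge LD\lambda_*h^2/(5120n)$. If $\lambda\equiv\lambda_*$ under both priors, this also holds when $p$ is known.*

*Proof.* Arrange the first $LD$ strata in $L$ blocks of size $D$. The candidates are the $2^L\le K$ functions that equal $a$ or $b$ on each block and equal $a$ elsewhere, repeated if necessary.

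Draw $\theta$ uniformly from $\{a,b\}^L$. For $x$ in block $l$, draw $(\lambda_x,\mu(x))\sim\Pi_{\theta_l}$ independently. Give stratum $d$ the intensity $\lambda_d=8n$ and fixed risks in $\Gamma_a$, and give the remaining strata intensity zero. Set $\Lambda=\sum_x\lambda_x$ and $p(x)=\lambda_x/\Lambda$. The candidate corresponding to $\theta$ shows that
$$\mathbb E\phi_*\le LD\epsilon\lambda_*h^2/(8n).\tag{D.2}$$

Consider an experiment with $\mathrm{Poi}(\Lambda)$ labeled and $\mathrm{Poi}(R\Lambda)$ unlabeled units. Since $\mathbb P\{\mathrm{Poi}(8n)<n\}\le0.01$ for all $n\ge1$, it contains enough data to run a given procedure $\tilde\tau$ with probability at least $0.98$. Given $\theta$, its strata are independent, and those in block $l$ have law $P_{\Pi_{\theta_l}}$. The order in which the strata are interleaved carries no information. Any test for $\theta_l$ therefore errs with probability at least $(1-1/10)/2=0.45$.

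Fix $x$ in block $l$, and use the test that rounds $\tilde\tau(x)$ to the nearer of $a$ and $b$. By Markov's inequality,
$$\mathbb P\{|\tau(x)-\theta_l|>h/4\}\le16\epsilon\le0.025,\qquad\mathbb P(\Lambda>48n)\le0.05.$$
So, with probability at least $0.3$, both $|\tilde\tau(x)-\tau(x)|\ge h/4$ and $p(x)\ge\lambda_*/(48n)$. Summing over $x$ gives
$$\mathbb E\phi(\tilde\tau)\ge LD\lambda_*h^2/(2560n).$$
Subtracting $C$ times (D.2) proves the bound. If $\lambda\equiv\lambda_*$, then $p$ is not random, so revealing it changes nothing. $\square$

We now apply the two lemmas. In each application, $h$ depends only on $g,\kappa,k$ and $C$.

**The first term of $r_k$.** Take $\nu_a,\nu_b$ from Lemma D.1. Under $\Pi_t$, let $z\sim\nu_t$ and
$$\lambda\equiv\lambda_*=\min\{(10D)^{-1/k},\,n/d\}.$$
The total variation distance is at most $\mathbb P\{\mathrm{Poi}(\lambda_*)\ge k\}\le\lambda_*^k$, so (D.1) holds. For every $N\le\infty$, we obtain
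$$\mathcal R_C\gtrsim1\wedge\frac{m^{1/k}d^{1-1/k}}n.$$
This completes the lower bound if $k=1$ or $N=\infty$.

**The second term of $r_k$.** Let $k\ge2$ and $N<\infty$. We use a few relatively common strata to cancel the information in repeated observations. Take $\nu_a,\nu_b$ from Lemma D.1 with $\epsilon/4$ in place of $\epsilon$. Put
$$J=\max\{2,\lceil\log_2(D/R^k)\rceil\},\quad\lambda_-=\frac1{24RJ},\quad\lambda_+=\frac J{24R},\quad\lambda_*=\min\Big\{\frac{\epsilon\lambda_-}{72},\frac nd\Big\}.$$

A polynomial of degree at most $J$ that is bounded by one on $[-1,1]$ is bounded by $|T_J|$ outside that interval, where $T_J$ is the Chebyshev polynomial. Since $\lambda_+/\lambda_-=J^2$, every $P$ of degree at most $J$ satisfies
$$|P(\lambda_*)|\le T_J\Big(\frac{J^2+1}{J^2-1}\Big)\sup_{[\lambda_-,\lambda_+]}|P|\le\Big(\frac{J+1}{J-1}\Big)^J\sup_{[\lambda_-,\lambda_+]}|P|\le9\sup_{[\lambda_-,\lambda_+]}|P|.$$
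By the Hahn–Banach theorem, evaluation of these polynomials at $\lambda_*$ is represented by a signed measure $\varsigma$ on $[\lambda_-,\lambda_+]$ of norm at most 9. Let $\sigma$ be the unit mass at $\lambda_*$ minus $\varsigma$. Then $\sigma$ has norm at most 10 and annihilates polynomials of degree at most $J$.

Let $\alpha$ and $\beta$ be the positive and negative parts of $c(\lambda_*/\lambda)^k\sigma(d\lambda)$, where $c$ makes $\alpha+\beta$ a probability measure. The atom at $\lambda_*$ ensures $c\le1$. Define
$$\Pi_a=\alpha\otimes\nu_a+\beta\otimes\nu_b,\qquad\Pi_b=\alpha\otimes\nu_b+\beta\otimes\nu_a.$$

Because $k\ge2$,
$$\int_{[\lambda_-,\lambda_+]}\lambda\,d(\alpha+\beta)\le9\lambda_*^2/\lambda_-\le\epsilon\lambda_*/8.$$
This gives the first condition of (D.1). The measure $\beta$ is supported on $[\lambda_-,\lambda_+]$, and $\int(g-a)^2d\nu_b\le4h^2$. Therefore
$$\mathbb E_{\Pi_a}[\lambda(g-a)^2]\le2\lambda_*\cdot\epsilon h^2/4+(\epsilon\lambda_*/8)\cdot4h^2=\epsilon\lambda_*h^2.$$
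The same holds for $b$, which gives the second condition.

For the third, consider $j$ labeled and $i$ unlabeled units. On this event, $P_{\Pi_a}-P_{\Pi_b}$ is the difference between the laws of $j$ units under $\nu_a$ and $\nu_b$, multiplied by
$$c_{ji}=\int\exp\{-(1+R)\lambda\}\frac{\lambda^j(R\lambda)^i}{j!\,i!}\,d(\alpha-\beta).$$
That difference vanishes for $j<k$. For $j\ge k$, expand the exponential and use $j!\ge(j-k)!$. All powers $\lambda^s$ with $s\le J$ integrate to zero against $\sigma$, so the multinomial theorem gives
$$\mathrm{TV}(P_{\Pi_a},P_{\Pi_b})\le\sum_{j\ge k,\,i\ge0}|c_{ji}|\le10\lambda_*^k\sum_{s>J}\frac{\{2(1+R)\lambda_+\}^s}{s!}\le10\lambda_*^k2^{-J}.$$
The last step uses $2(1+R)\lambda_+\le J/6$ and $s!\ge(s/3)^s$. Since $\lambda_*\le1/(48R)$ and $2^J\ge D/R^k$, the right side is at most $1/(10D)$.

Lemma D.2 now gives $\mathcal R_C\gtrsim1\wedge d/(NJ)$, and $J\lesssim\log\{2+d/(mR^k)\}$. Together with the first term, this proves $\mathcal R_C\gtrsim1\wedge r_k$. The matching upper bound follows from Theorem 2 with $\check e=e$ and the boundedness of $\phi$. $\square$

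## Appendix E: Proof of Theorem 4

As in Appendix C, the Poisson sample is available except with probability at most $\exp(-n/4)$. Write $\lambda_x=np(x)/8$, $h=\hat\tau_j-\hat\tau_l$ and $q=d/m$. Then $d/J\asymp nr_*$ and $\exp(J)\asymp q^{1/8}$.

By Lemma A.2(b) and the Cauchy–Schwarz inequality, the absolute bias of $n\check\delta_{jl}$ is at most a constant times
$$\sum_x|h(x)|\big(\sqrt{\lambda_x/J}+1/J\big)\lesssim\|h\|\sqrt{nd/J}+d/J.$$
Apply (A.1) separately to the terms involving $n_x$ and those involving $\hat F_x$, with $u=t+\log(4K^2)$. With probability at least $1-\exp(-t)$, for all pairs,
$$n|\check\delta_{jl}-\mathbb E\check\delta_{jl}|\lesssim q^{1/8}\big\{\sqrt{(d+n\|h\|^2)u}+u\big\}.$$
We have $u\lesssim m(1+t)$, and both $q^{1/4}m$ and $q^{1/8}\sqrt{dm}$ are $\lesssim d/J$. This proves (6).

Since $\|h\|^2\le2(\phi_j+\phi_l)$, for any $\epsilon\in(0,1)$ inequality (6) implies
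$$\check\delta_{jl}\ge(1-\epsilon)\phi_j-(1+\epsilon)\phi_l-c(1+t)r_*/\epsilon$$
for a constant $c$. Lemma A.1 gives the leading constant $(1+3\epsilon)/(1-\epsilon)$, which is at most $C$ for small $\epsilon$. Integrating the tail bound gives the remainder $O(r_*)$.

If $g$ is not collapsible, then $\deg g\ge2$ by Proposition 1(ii). Theorem 3 with $k=2$ and $N=n$ gives the matching lower bound, because $r_2\ge r_*$. $\square$

### E.1 Proof of Proposition 5

(i) Round the candidates to a finite grid in $I$ of mesh at most $1/n$. This changes each $\phi_j$ by $O(1/n)$ and leaves only finitely many comparison polynomials. Let $k=\deg g$ and $\check e=e$. Define $S_{jl}$ as the average over groups of $\tilde V_X(Z_1,\dots,Z_k)$, using the first $k$ units of each group. The summands are bounded and, by (2), have mean at least $\phi_j-B\phi_l$. Hoeffding's inequality, a union bound and Lemma A.1 give the claim.

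(ii) Take $e\equiv1/2$, and apply Lemma D.1 with $k=s+1$ and $\epsilon=1/(640C)$. Let the candidates be the constants $a$ and $b$, and put $h=|a-b|$. Draw $\theta$ uniformly from $\{a,b\}$. Split $[0,1]$ into $10n^2$ equal intervals, and draw the risks on each interval independently from $\nu_\theta$.

With probability at least $0.9$, no two groups fall in the same interval. On that event the law of the data does not depend on $\theta$, so every test for $\theta$ errs with probability at least $0.45$. As in Lemma D.2, for every $x$ we have $|\tilde\tau(x)-\tau(x)|\ge h/4$ with probability at least $0.3$. Since $\mathbb E\phi_*\le\epsilon h^2$,
$$\mathbb E\phi(\tilde\tau)-C\,\mathbb E\phi_*\ge0.3h^2/16-h^2/640\ge h^2/64.\qquad\square$$
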